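\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\D}[1]{\mathbf D_{[#1]}}
\newcommand{\blk}[2]{\mathbf{#1}_{\langle #2\rangle}}

\begin{document}
\title{A Short Proof of Joint Block-Sparse Recovery by Simultaneous BOMP/BOLS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Lu, Wang and Chen, which states that three
greedy algorithms find the support of a jointly block-sparse signal from noisy
measurements as the coherences of the measurement matrix tend to zero. We prove
it in about one page from the triangle and Cauchy--Schwarz inequalities. The
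proof replaces the limit by the explicit condition
$(d-1)\nu+kd\mu_B\le 1/10$ and does not need the decay hypothesis. It also
gives their single-iteration theorem in this range. Without a restriction of
this kind the single-iteration theorem is false, and so is the main theorem if
its tail term is read as allowing non-sparse signals. We give counterexamples
to both statements and prove corrected versions.
\end{abstract}

\begin{IEEEkeywords}
Block coherence, block sparsity, orthogonal least squares, orthogonal matching
pursuit, support recovery.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{J}{oint} block-sparse recovery asks for the positions of the $k$
nonzero row blocks of a matrix $\mb X\in\mathbb R^{N\times E}$, given
\begin{equation}\label{model}
 \mb Y=\mb D\mb X+\mb N,
\end{equation}
where $\mb D\in\mathbb R^{M\times N}$ is known and $\mb N$ is noise. This is
the block multiple measurement vector (BMMV) model.

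Greedy methods find one block at a time. Those derived from orthogonal matching
pursuit (OMP) maximize the correlation with the residual, and those derived
from orthogonal least squares (OLS) minimize the next residual. Lu, Wang and
Chen \cite{LWC} treat three such methods together: simultaneous block OMP
(S-BOMP), simultaneous block OLS (S-BOLS), and a fast variant (FS-BOLS). Their
main theorem \cite[Theorem 2]{LWC} guarantees recovery in $k$ iterations as the
block-coherence $\mu_B$ and the sub-coherence $\nu$ tend to zero.

Several earlier guarantees are close to it. The coherence condition of
\cite{Tropp} for OMP was extended to noisy data in \cite{DET}, to blocks in
\cite{EKB}, and to both in \cite{BE}. The authors of \cite{HSIG} analyzed OMP
and OLS together through a projected restricted isometry property (P-RIP).
Their estimates led in \cite{HDS} to sharp conditions for decaying signals. The
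argument of \cite{LWC} is a block adaptation of \cite{HDS}. It passes through
six lemmas, three more imported from \cite{HSIG}, a single-iteration theorem
\cite[Theorem 1]{LWC}, and an asymptotic expansion. We know of no other proof.

Most of that work goes into bounding inner products between different projected
blocks. The main theorem needs no such bound. Our contributions are the
following.

\begin{enumerate}
\item We prove \cite[Theorem 2]{LWC} in the signal model of that paper, for all
three algorithms, all block lengths and any number of measurement vectors, with
the original constants. The range of coherences is explicit and independent of
the signal and the noise. The whole proof is in
Appendices~\ref{appA}--\ref{appD} and imports no recovery result.

\item We prove \cite[Theorem 1]{LWC} in the same range. We cannot prove it in
its printed generality, because it is false there. We also show that the tail
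term in \cite[Theorem 2]{LWC}, which vanishes for sparse signals, is too small
for non-sparse ones.

\item In a separate argument, we prove corrected conditions that allow larger
coherence and a nonzero tail. They contain the sharp decay condition of
\cite{HDS}, and their proof also avoids the P-RIP.
\end{enumerate}

The ingredients of the first proof are known. Testing the residual at its
largest coefficient is the classical OMP argument \cite{DET,BE}. Viewing OLS as
a weak form of OMP is an idea of Foucart \cite{Foucart}. Estimating the noise
on a correct and an incorrect block jointly appears in \cite{Wen}. What we add
is the observation that the gain from the last step pays for every loss due to
coherence, so that no finer estimate is required.

Section~\ref{sec2} fixes the setting, and Section~\ref{sec3} compares the
selection rules. Section~\ref{sec4} contains the main theorem and the
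counterexamples. Section~\ref{sec5} gives the corrected conditions, and
Section~\ref{sec6} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec2}

\subsection{Notations}

The block length is $d$, and $N=N_Bd$. We write $\D i\in\mathbb R^{M\times d}$
for the $i$-th column block of $\mb D$, and $\blk Zi$ for the $i$-th row block
of any matrix $\mb Z$ with $N$ rows. Lowercase letters denote block norms, so
that $z_i=\|\blk Zi\|_F$ and $x_i=\|\blk Xi\|_F$. Supports are sets of block
indices, and $\mb D_\Gamma$ consists of the blocks indexed by $\Gamma$. We use
$\|\mb A\mb B\|_F\le\|\mb A\|_2\|\mb B\|_F$ without comment.

\subsection{BMMV Model}

The columns of $\mb D$ have norm $1$, and those of $\mb N$ have norm at most
$\epsilon$. The only property of the noise that we use is
\[
 \|\mb N\|_F\le\eta\triangleq\sqrt E\,\epsilon .
\]
Let $\Omega=\{1,\dots,k\}$ with $k<N_B$, let $x_1\ge\dots\ge x_k>0$, and let
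$\tau=\sum_{i\notin\Omega}x_i$. We call $\mb X$ \emph{joint $k$ block-sparse}
if $\Omega$ is its support, that is, if $\tau=0$. This is the model of
\cite[Section II-B]{LWC}. We keep the tail $\tau$ in the notation because it
appears in the conditions printed there.

\subsection{Useful Definitions}

\begin{definition}[\cite{EKB}]
The block-coherence is $\mu_B=d^{-1}\max_{i\ne j}\|\D i\T\D j\|_2$. The
sub-coherence $\nu$ is the largest absolute inner product of two distinct
columns in the same block, with $\nu=0$ if $d=1$.
\end{definition}

We abbreviate
\[
 \gamma=(d-1)\nu,\qquad m=d\mu_B,\qquad \delta=\gamma+km,\qquad
 \kappa=\sqrt{\frac{1+\delta}{1-\delta}}\quad(\delta<1).
\]

\section{Joint Block-Sparse Recovery Algorithms}\label{sec3}

\subsection{S-BOMP, S-BOLS and FS-BOLS}

Let $S$ be the set of blocks chosen in the first $l$ iterations. Let
$\mb P^\perp$ project onto the orthogonal complement of the range of
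$\mb D_S$, and let $\mb R=\mb P^\perp\mb Y$ be the residual. Each algorithm
adds to $S$ an index $i\notin S$ that maximizes a score
\begin{equation}\label{score}
 s_i=\|\mb W_i^{-1}\D i\T\mb R\|_F .
\end{equation}
The $d\times d$ weights $\mb W_i$ are as follows.
\begin{itemize}
\item For S-BOMP, $\mb W_i=\mb I$.
\item For S-BOLS, $\mb W_i=\mb G_i^{1/2}$, where
$\mb G_i=\D i\T\mb P^\perp\D i$. Indeed, the columns of
$\mb P^\perp\D i\mb G_i^{-1/2}$ are an orthonormal basis of the projected
block. Adding block $i$ therefore lowers $\|\mb R\|_F^2$ by exactly $s_i^2$.
\item For FS-BOLS, $\mb W_i$ is diagonal. Its $r$-th entry is the distance from
the $r$-th column of $\D i$ to the range of $\mb D_S$.
\end{itemize}
In \cite[Proposition 1]{LWC}, S-BOLS is also described by a diagonal weight, in
which the first $r-1$ columns of $\D i$ are adjoined to $\mb D_S$ before the
$r$-th distance is taken. We call this the \emph{sequential rule} and treat it
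as a fourth rule. Below, ``the algorithms'' means all four. They are run for
$k$ iterations, and ties are broken arbitrarily.

\subsection{Comparison of the Selection Rules}

We need one consequence of the coherences. Its second part is the usual block
Gershgorin bound.

\begin{lemma}\label{lem1}
For every $\mb Z$ and every $i$,
\begin{equation}\label{row}
 \|\D i\T\mb D\mb Z-\blk Zi\|_F\le\gamma z_i+m\sum_{h\ne i}z_h .
\end{equation}
If $|\Gamma|\le k+1$, the eigenvalues of $\mb D_\Gamma\T\mb D_\Gamma$ lie in
$[1-\delta,1+\delta]$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{appA}.\end{IEEEproof}

It follows that each rule nearly maximizes the unweighted correlation. The main
proof uses nothing else about the rules.

\begin{proposition}\label{prop1}
Suppose that $\delta<1$ and $|S|<k$. Then all the weights are invertible, and
the block $j$ selected by any of the algorithms satisfies
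\begin{equation}\label{weak}
 \|\D i\T\mb R\|_F\le\kappa\,\|\D j\T\mb R\|_F\qquad\text{for every } i.
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{appB}.\end{IEEEproof}

\section{Performance Guarantees}\label{sec4}

In this section, we treat one iteration and then all $k$ iterations. Afterwards
we show where the printed conditions of \cite{LWC} stop being valid.

\subsection{Main Recovery Conditions}

\begin{theorem}\label{thm1}
Suppose that $\mb X$ is joint $k$ block-sparse, $\delta\le1/10$, and
$S\subsetneq\Omega$. If $\max_{i\in\Omega\setminus S}x_i>2\eta$, the algorithms
select their next block from $\Omega\setminus S$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{appC}.\end{IEEEproof}

The next statement is \cite[Theorem 2]{LWC}, with ``as $\mu_B,\nu\to0$''
replaced by an explicit bound. For any $k$ and $d$, this bound holds once
$\mu_B$ and $\nu$ are small enough.

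\begin{theorem}[Main theorem]\label{thm2}
Suppose that $\mb X$ is joint $k$ block-sparse and
$(d-1)\nu+kd\mu_B\le1/10$. If, for all $j\in\{1,\dots,k\}$,
\begin{equation}\label{main}
 x_j>\frac{2(k-j)\sqrt d\,\nu}{1-\nu-2j\mu_B-\sqrt d\,\nu}\,x_{j+1}
 +\frac{2\sqrt{dE}\,\epsilon+(1+d\nu)\tau}{\sqrt d\,(1-\sqrt d\,\nu)},
\end{equation}
the algorithms select the $k$ blocks of $\Omega$ in $k$ iterations. The
conclusion still holds if \eqref{main} is weakened to $x_k>2\sqrt E\,\epsilon$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{appD}.\end{IEEEproof}

The closest earlier result is \cite[Theorem 2]{BE}. For block OMP with $E=1$,
it gives recovery when
\[
 \big(1-\gamma-(2k-1)m\big)x_k>2\epsilon\sqrt{1+\gamma}.
\]
If $\nu=0$ and $\mu_B,\epsilon>0$, this asks for more than \eqref{main}, which
then reads $x_k>2\epsilon$. Our proof yields the threshold
$\sqrt2\,\kappa\eta/(1-\delta-\kappa\delta)$, which tends to $\sqrt2\,\eta$ as
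$\delta\to0$. The gap between $\sqrt2$ and $2$ is what allows us to use the
crude comparison \eqref{weak}.

We now turn to \cite[Theorem 1]{LWC}. Let $S\subset\Omega$ with
$1\le l=|S|<k$, and let $t=\min(\Omega\setminus S)$. The constants of that
theorem can be written as
\[
 q=\frac{4\mu_B^2}{1-\nu-2(l-1)\mu_B},\qquad
 \alpha_l=\sqrt{d(1-q)},\qquad
 \rho=\frac{\sqrt{1-q}}{\sqrt d\,(\nu+q)},
\]
with $\rho=\infty$ if $\nu=q=0$. In addition, $\beta_l=d\min\{1,\nu+q\}$ for
S-BOMP and $\beta_l=d\min\{1,(\nu+q)/\sqrt{1-q}\}$ otherwise. The theorem
asserts that the next selection is correct if
\begin{equation}\label{old}
 \nu+2(l-1)\mu_B<1,\qquad
 x_t>\frac{2(k-l-1)}{\rho-1}\,x_{t+1}
 +\frac{2\sqrt{dE}\,\epsilon+(1+\beta_l)\tau}{\alpha_l-\beta_l}.
\end{equation}

\begin{corollary}\label{cor1}
Suppose that $\mb X$ is joint $k$ block-sparse and $\delta\le1/10$. If
\eqref{old} holds, the algorithms select their next block from
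$\Omega\setminus S$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{appE}.\end{IEEEproof}

\subsection{Limits of the Recovery Conditions}

Neither the smallness of $\delta$ nor the sparsity of $\mb X$ can be dropped.

\begin{proposition}\label{prop2}
Let $E=1$. In each of the following cases there is an instance with $\nu=0$ on
which all the algorithms select a block outside $\Omega$.
\begin{enumerate}
\item[(a)] For any $d\ge1$ and $k\ge9$: $\tau=\epsilon=0$, the first selection
is correct, and \eqref{old} holds for $l=1$ with $\rho>1$ and
$\alpha_1>\beta_1$. The second selection is wrong.
\item[(b)] For any $d\ge1$, any prescribed $\delta\in(1/4,1)$ and all large
$k$: $\tau=0$ and \eqref{main} holds.
\item[(c)] For any $d\ge2$ and $k\ge1$: $\mu_B=0$, $0<\tau<x_k$, and
\eqref{main} holds.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{appF}.\end{IEEEproof}

Part (a) disproves \cite[Theorem 1]{LWC} as printed. Part (b) shows that $1/10$
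in Theorem~\ref{thm2} cannot be raised above $1/4$. Since
$\mu_B=\delta/(kd)\to0$ in these instances, the limit $\mu_B,\nu\to0$ cannot be
uniform in $k$. Part (c) shows that \eqref{main} does not cover non-sparse
signals.

\begin{remark}
Two steps of \cite{LWC} account for (a) and (c). Inequality (34) there bounds
the inner product of two projected columns by $\nu+q$. For columns in different
blocks, this omits a term of first order in $\mu_B$. Also, Appendix F there
bounds $\|\mb A\mb B\|_F$ from below by $\|\mb A\|_F\|\mb B\|_F$, which is too
large by a factor $\sqrt d$ when $\mb A=\mb I_d$.
\end{remark}

\begin{remark}
A tail can be moved into the noise, which replaces $\eta$ by
$\eta+\sqrt{1+\gamma}\,\tau$. By Theorem~\ref{thm1}, the conditions
$\delta\le1/10$ and $x_k>2\eta+2\sqrt{1+\gamma}\,\tau$ then give recovery. In
particular, Theorem~\ref{thm2} holds for non-sparse $\mb X$ once $\tau$ in
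\eqref{main} is replaced by $2\sqrt d\,\tau$.
\end{remark}

\section{Decaying Signal Analysis}\label{sec5}

Decay does help when $\delta$ is larger. This section gives valid replacements
for \eqref{old} and \eqref{main} in that regime, with $\tau>0$ allowed. Nothing
in it is used for Theorem~\ref{thm2}.

Assume that $\delta<1$, and put
\[
 c=1-\gamma+m,\qquad b_l=\frac{cm}{c-lm}\quad(0\le l<k).
\]
Note that $c-(k+1)m=1-\delta>0$. Set $\omega=1$ for S-BOMP and S-BOLS, and
$\omega=\kappa$ for FS-BOLS and the sequential rule. Finally, let
\[
 x_*=\max_{i\notin\Omega}x_i,\qquad
 \Delta=\omega(1+\gamma)x_*+\sqrt{(1+\omega^2)(1+\delta)}\;\eta .
\]

\subsection{Condition for the Current Iteration}

The following lemma takes the place of the P-RIP. For $d=1$ it yields the
bounds on projected columns in \cite[Lemma 1]{HDS}.

\begin{lemma}\label{lem2}
If $\delta<1$ and $|S|=l<k$, then for every $\mb V$ and every $i\notin S$,
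\[
 \|\D i\T\mb P^\perp\mb D\mb V-\blk Vi\|_F
 \le(1-c)v_i+b_l\sum_{h\notin S}v_h .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{appG}.\end{IEEEproof}

\begin{theorem}\label{thm3}
Suppose that $\delta<1$, $S\subsetneq\Omega$, $|S|=l$ and
$t=\min(\Omega\setminus S)$. If
\begin{equation}\label{new}
 c\,x_t>(1+\omega)\,b_l\sum_{h\notin S}x_h+\Delta,
\end{equation}
the algorithms select their next block from $\Omega\setminus S$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{appH}.\end{IEEEproof}

\subsection{Overall Condition for Reliable Recovery}

\begin{corollary}\label{cor2}
Suppose that $\delta<1$ and $c>(k+\omega)m$. If, for all $j\in\{1,\dots,k\}$,
\begin{equation}\label{decay}
 x_j>\frac{(1+\omega)(k-j)m}{c-(j+\omega)m}\,x_{j+1}
 +\frac{(1+\omega)b_{k-1}\tau+\Delta}{c-(1+\omega)b_{k-1}},
\end{equation}
the algorithms select the $k$ blocks of $\Omega$ in $k$ iterations.
\end{corollary}
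\begin{IEEEproof}See Appendix~\ref{appI}.\end{IEEEproof}

For S-BOMP and S-BOLS with $\tau=\epsilon=0$, the hypotheses become
\[
 (d-1)\nu+kd\mu_B<1,\qquad
 x_j>\frac{2(k-j)d\mu_B}{1-(d-1)\nu-jd\mu_B}\,x_{j+1}.
\]
When $d=E=1$, these are exactly the conditions of \cite[Theorem 2]{HDS}, which
are shown there to be tight.

As $\mu_B,\nu\to0$ with $\mb X$ and $\epsilon$ fixed, the right side of
\eqref{decay} tends to $x_*+\sqrt2\,\eta$. That of \eqref{main} tends to
$\tau/\sqrt d+2\eta$. The limiting form of \eqref{main} is therefore valid for
every fixed non-sparse signal with $x_*\le\tau/\sqrt d$, and in particular
whenever $d=1$.

\section{Conclusions}\label{sec6}

The main theorem of \cite{LWC} follows from three facts. Each selection rule
nearly maximizes the correlation with the residual. The correlations nearly
equal the blocks of the current coefficient error, apart from noise. Two nearly
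orthogonal blocks must share the noise energy. Decay of the signal plays no
role when $\delta\le1/10$. For larger coherence or non-sparse signals the
printed conditions can fail, and Theorem~\ref{thm3} and Corollary~\ref{cor2}
replace them.

\appendix

\subsection{Proof of Lemma~\ref{lem1}}\label{appA}
\begin{IEEEproof}
The symmetric matrix $\D i\T\D i-\mb I$ has absolute row sums at most $\gamma$,
so its spectral norm is at most $\gamma$. Also $\|\D i\T\D h\|_2\le m$ for
$h\ne i$. The triangle inequality gives \eqref{row}.

Let $\mb Z$ be an eigenvector of $\mb D_\Gamma\T\mb D_\Gamma$ with eigenvalue
$\lambda$, extended by zeros. At its largest block $i$, \eqref{row} gives
$|\lambda-1|z_i\le\delta z_i$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop1}}\label{appB}
\begin{IEEEproof}
Let $i\notin S$ and $\Gamma=S\cup\{i\}$, and let $\mb v\in\mathbb R^d$ be a
unit vector. Project $\D i\mb v$ orthogonally away from any set of columns of
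$\mb D_\Gamma$ that it does not use. The result has the form
$\mb D_\Gamma\mb u$ with $\|\mb u\|_2\ge1$, and it is no longer than
$\D i\mb v$. By Lemma~\ref{lem1}, its norm lies in
$[\sqrt{1-\delta},\sqrt{1+\delta}]$.

Every singular value of $\mb W_i$ is either $1$ or such a norm. Hence
$\mb W_i$ is invertible, and
\[
 \|\D i\T\mb R\|_F\le\sqrt{1+\delta}\,s_i\le\sqrt{1+\delta}\,s_j
 \le\kappa\,\|\D j\T\mb R\|_F .
\]
For $i\in S$, the left side is zero.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm1}}\label{appC}
\begin{IEEEproof}
Since $\mb Y-\mb R$ is a combination of the selected blocks, we have
$\mb R=\mb D\mb Z+\mb N$, where $\mb Z$ agrees with $\mb X$ outside $S$. Thus
$\mb Z$ is supported in $\Omega$, and its largest block $t\in\Omega$ has
$z_t>2\eta$. Put $n_i=\|\D i\T\mb N\|_F$.

Suppose that a block $j\notin\Omega$ is selected. Applying \eqref{row} at $t$,
then \eqref{weak}, then \eqref{row} at $j$, we get
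\[
 (1-\delta)z_t-n_t\le\|\D t\T\mb R\|_F
 \le\kappa\,\|\D j\T\mb R\|_F\le\kappa(\delta z_t+n_j).
\]
By Lemma~\ref{lem1},
$n_t^2+n_j^2=\|\mb D_{\{t,j\}}\T\mb N\|_F^2\le(1+\delta)\eta^2$. The
Cauchy--Schwarz inequality now gives
\[
 (1-\delta-\kappa\delta)z_t\le n_t+\kappa n_j
 \le\sqrt{(1+\kappa^2)(1+\delta)}\;\eta=\sqrt2\,\kappa\eta .
\]
For $\delta\le1/10$ we have $\kappa\le\sqrt{11/9}<1.11$. Therefore
$0.789\,z_t\le1.57\,\eta$, which contradicts $z_t>2\eta$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm2}}\label{appD}
\begin{IEEEproof}
Since $\nu\le\gamma$ and $\sqrt d\,\nu\le2\gamma$, we have
$\nu+2k\mu_B+\sqrt d\,\nu\le3\delta<1$. So the denominators in \eqref{main} are
positive, and the case $j=k$ gives $x_k>2\eta/(1-\sqrt d\,\nu)\ge2\eta$.
Starting from $S=\emptyset$, Theorem~\ref{thm1} applies at each of the $k$
iterations.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor1}}\label{appE}
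\begin{IEEEproof}
By the bounds in Appendix~\ref{appD}, $\sqrt d\,\nu\le0.2$ and the denominator
of $q$ is at least $0.7$. So $\sqrt d\,q\le4m^2/0.7<0.06$, and
$\sqrt d(\nu+q)<1-q$. It follows that $\rho>1$ and
$0\le\beta_l<\alpha_l\le\sqrt d$. Then \eqref{old} implies $x_t>2\eta$, and
Theorem~\ref{thm1} applies.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop2}}\label{appF}
\begin{IEEEproof}
We use equiangular vectors, as is customary for lower bounds of this kind
\cite{HSIG,HDS}. Given a scalar instance $\mb y=\mb A\mb x+\mb w$ with unit
columns $\mb a_i$, take
\[
 \mb D=\mb A\otimes\mb I_d,\qquad \mb X=\mb x\otimes\mb e_1,\qquad
 \mb N=\mb w\otimes\mb e_1 .
\]
Then $\nu=0$ and $m=\max_{i\ne j}|\mb a_i\T\mb a_j|$, and \eqref{main} reads
$x_k>2\epsilon+\tau/\sqrt d$. While the selected blocks are orthogonal to all
the others, every rule has $\mb W_i=\mb I$ and $s_i=|\mb a_i\T\mb y|$.

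(a) Put $p=k-1\ge8$. Let $\mb a_2,\dots,\mb a_{k+1}$ be the vertices of a
regular simplex, with sum zero and mutual inner products $-1/p$. Let $\mb a_1$
be orthogonal to them, and take
\[
 \mb y=2\mb a_1+\mb a_2+\dots+\mb a_k=2\mb a_1-\mb a_{k+1}.
\]
The scores are $2,1/p,\dots,1/p,1$. So block $1$ is selected first and block
$k+1$ second.

On the other hand, $l=1$ gives $q=4/(pd)^2$ and
$\sqrt d\,q\le4/p^2\le1/16$. Hence $\beta_1/\alpha_1\le1/15$ and
\[
 \rho\ge\frac{p^2}{4}\sqrt{1-\frac4{p^2}}>\frac{p^2}{4}-1\ge2p-1 .
\]
The conditions \eqref{old} read $0<1$ and $1>2(p-1)/(\rho-1)$, and both hold.

(b) Put $m=\delta/k$, and choose unit vectors $\mb a_1,\dots,\mb a_{k+1}$ with
mutual inner products $-m$. They exist because the prescribed Gram matrix has
the positive eigenvalues $1+m$ and $1-\delta$. Fix $\epsilon$ with
$\max\{0,1-2\delta\}<\epsilon<1/2$. Take $\mb x=(1,\dots,1,0)\T$ and
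$\mb w=-\epsilon\,\mb a_{k+1}$, so that \eqref{main} holds. At the first
iteration, each correct block has score $1-\delta+(1+\epsilon)\delta/k$. Block
$k+1$ has score $\delta+\epsilon$, which is larger for all large $k$.

(c) Take $\mb A=\mb I_{k+1}$, $\mb x=(1,\dots,1,0.95)\T$,
$\mb w=0.1\,\mb a_{k+1}$ and $\epsilon=0.1$. Condition \eqref{main} holds
because $0.2+0.95/\sqrt2<1$. Block $k+1$ has score $1.05$ and is selected
first.

These instances can be made as underdetermined as desired. Form the
block-diagonal sum of $\mb A$ and a wide matrix with unit columns and small
coherence, and put no signal on the new blocks. Their scores are zero. The
coherences in (a) and (b) do not change, and $\mu_B$ in (c) stays arbitrarily
small.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem2}}\label{appG}
\begin{IEEEproof}
Write $\mb P^\perp\mb D\mb V=\mb D\mb Z$, where $\mb Z$ agrees with $\mb V$
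outside $S$. Put $\sigma=\sum_hz_h$ and $U=\sum_{h\notin S}v_h$. The right side
of \eqref{row} equals $(1-c)z_i+m\sigma$. For $i\in S$ the left side equals
$z_i$, so $cz_i\le m\sigma$. Summing over $S$ gives $c(\sigma-U)\le lm\sigma$,
and hence $m\sigma\le b_lU$. The claim is now \eqref{row} for $i\notin S$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm3}}\label{appH}
\begin{IEEEproof}
Fix $j\notin\Omega$. Put $U=\sum_{h\notin S}x_h$ and
$n_i=\|\D i\T\mb P^\perp\mb N\|_F$. Lemma~\ref{lem2} and $2-c\le1+\gamma$ give
\[
 \|\D t\T\mb R\|_F\ge L\triangleq cx_t-b_lU-n_t,\qquad
 \|\D j\T\mb R\|_F\le(1+\gamma)x_*+b_lU+n_j .
\]
As in Appendix~\ref{appC},
$n_t+\omega n_j\le\sqrt{(1+\omega^2)(1+\delta)}\,\eta$. Thus \eqref{new}
implies $L>\omega\|\D j\T\mb R\|_F$. This excludes $j$ for S-BOMP. By
\eqref{weak}, it also excludes $j$ for FS-BOLS and the sequential rule.

For S-BOLS, put $\lambda=c-b_l>0$. For vectors supported on one block
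$i\notin S$, Lemma~\ref{lem2} gives $\|\mb G_i-\mb I\|_2\le1-\lambda$. So the
eigenvalues of $\mb G_i$ are at least $\lambda$. For $\mb X$ with block $t$ set
to zero, the lemma gives
\[
 \|\D t\T\mb R-\mb G_t\blk Xt\|_F\le b_l(U-x_t)+n_t .
\]
Since $s_i=\|\mb G_i^{-1/2}\D i\T\mb R\|_F$, we obtain
\[
 \sqrt\lambda\,s_t\ge\lambda x_t-b_l(U-x_t)-n_t=L
 >\|\D j\T\mb R\|_F\ge\sqrt\lambda\,s_j .
\]
So $j$ is not selected.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor2}}\label{appI}
\begin{IEEEproof}
Suppose that the first $l<k$ selections are correct. Then
$t=\min(\Omega\setminus S)\le l+1$, and
\[
 \sum_{h\notin S}x_h\le x_t+(k-l-1)x_{t+1}+\tau,\qquad
 c-(1+\omega)b_l=c\,\frac{c-(l+1+\omega)m}{c-lm}>0 .
\]
Let $f(j)$ be the coefficient of $x_{j+1}$ in \eqref{decay}. By the last
display, \eqref{new} follows from
\[
 x_t>f(l+1)\,x_{t+1}+\frac{(1+\omega)b_l\tau+\Delta}{c-(1+\omega)b_l}.
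\]
The function $f$ is nonincreasing because $c>(k+\omega)m$, and
$b_l\le b_{k-1}$. So this inequality follows from \eqref{decay} with $j=t$.
Theorem~\ref{thm3} completes the induction.
\end{IEEEproof}

\end{document}
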